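# Noise Amplification by the Edge-Based Semidefinite Programming Relaxation Outside the Convex Hull of the Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong and Tseng proved that their robust version of the edge-based semidefinite programming (ESDP) relaxation recovers, as the noise vanishes, every sensor that ESDP recovers from exact distances. We ask how small the noise must be for a sensor lying $D$ radio ranges outside the convex hull of the anchors. Let $\kappa=4z\approx4.799$, where $z\tanh z=1$. In every network, the robust relaxation with tolerance $\rho\le1$ has a solution that misplaces such a sensor by at least a constant times $\min\{1,\rho e^{\kappa D}\}$. Thus each radio range costs a factor $e^\kappa\approx121$. The rate $\kappa$ is exact in the limit of dense unit-disk networks in a convex region with well-spread anchors. On large, sufficiently dense random networks, the analytic center solution has a sharp horizon at $D\approx\kappa^{-1}\ln(1/\rho)$. Apart from a margin that is an arbitrarily small fraction of the network diameter, sensors before the horizon have vanishing error, and every sensor beyond it is misplaced by a constant fraction of the diameter. Finally, on sufficiently dense networks, semidefinite blocks of $d+2$ sensors in $\mathbb R^d$ make the amplification polynomial, while blocks of $d+1$ sensors need not.

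**Key words.** Sensor network localization, semidefinite programming relaxation, error bound, analytic center, elastica.

## 1 Introduction

In sensor network localization there are $n$ distinct points $p_1,\dots,p_n\in\mathbb R^d$. The first $m$ (the sensors) are unknown and the others (the anchors) are known. A set $\mathcal A$ of unordered pairs, each containing a sensor, specifies which points are neighbors, and $\mathcal A^s\subseteq\mathcal A$ consists of the sensor–sensor pairs. The sensors are to be estimated from measurements

$$d_{ij}^2=\|p_i-p_j\|^2+\delta_{ij},\qquad (i,j)\in\mathcal A,$$

where $\delta$ is noise. We take the radio range as the unit of length, so $\|p_i-p_j\|\le1$ for all $(i,j)\in\mathcal A$.

The semidefinite programming (SDP) relaxation of Biswas and Ye [3] uses estimated positions $X=(x_1\ \cdots\ x_m)$ and a symmetric matrix $Y=(y_{ij})$. Put

$$Z=\begin{pmatrix}Y&X^T\\X&I_d\end{pmatrix},\qquad \ell_{ij}(Z):=\begin{cases}y_{ii}-2y_{ij}+y_{jj}&\text{if } i,j\le m,\\ y_{ii}-2x_i^Tp_j+\|p_j\|^2&\text{if } i\le m<j.\end{cases}$$

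The relaxation fits $\ell_{ij}(Z)$ to $d_{ij}^2$ subject to $Y-X^TX\succeq0$. So and Ye [12] characterized its exactness for $\delta=0$. The numbers $\mathrm{tr}_i(Z):=y_{ii}-\|x_i\|^2$ are called individual traces.

Cheaper relaxations constrain only small principal submatrices. For $k\ge2$, let $\mathcal F_k$ be the set of $Z$ such that

$$(Y-X^TX)_{\mathcal I}\succeq0\quad\text{for every set $\mathcal I$ of at most $k$ pairwise neighboring sensors},$$

with the unused entries of $Y$ set to zero. The edge-based (ESDP) relaxation of Wang, Zheng, Ye and Boyd [14] minimizes $\sum_{\mathcal A}|\ell_{ij}(Z)-d_{ij}^2|$ over $\mathcal F_2$. For a tolerance $\rho\ge0$, define

$$\mathcal S_k^{\rho,\delta}:=\{Z\in\mathcal F_k \mid |\ell_{ij}(Z)-d_{ij}^2|\le\rho\ \ \forall(i,j)\in\mathcal A\},\qquad \mathcal S_k^{\rho}:=\mathcal S_k^{\rho,0}.$$

Then $\mathcal S_2^{\rho,\delta}$ is the robust ESDP relaxation of Pong and Tseng [10], with the same tolerance on all edges. We may mostly work with $\delta=0$, because

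$$\mathcal S_k^{\rho/2}\subseteq\mathcal S_k^{\rho,\delta}\subseteq\mathcal S_k^{2\rho}\qquad\text{whenever }\|\delta\|_\infty\le\rho/2.\tag{1}$$

Pong and Tseng estimate the sensors by an analytic center $Z^{\rho,\delta}$ of $\mathcal S_2^{\rho,\delta}$. They show that it converges, as $\|\delta\|_\infty<\rho\to0$, to the truth at every sensor that ESDP positions uniquely from exact distances, and that the traces identify these sensors once $\rho$ is below an unspecified threshold [10, Theorems 3 and 4]. Trace tests were later obtained for ESDP with lower bound constraints [9] and for a sparse sum-of-squares relaxation [7]. Variants of ESDP for noisy data appear in [6, 11].

Dependence on the geometry is better understood for other methods. Let $K$ be the convex hull of the anchors. The analytic center of the second-order cone relaxation places all sensors in $K$, even without noise [13]. For an anchor-free form of the full SDP relaxation on random networks, Javanmard and Montanari [8] bound the average error by the noise times a polynomial in the degree and the hop diameter. For sequential lateration, Arias-Castro and Vishwanath [2] give an upper bound that is exponential in the number of rounds.

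This suggests a question that, to our knowledge, has not been studied: *how far beyond $K$ can ESDP see at a given noise level?* The experiments of [10] do not test this, since $K$ nearly fills the region there. Define

$$z\tanh z=1\quad(z\approx1.19968),\qquad \kappa:=4z,\qquad R(\rho):=1+\frac1\kappa\ln\frac1\rho.\tag{2}$$

We have four results.

First, in every network, a sensor at distance $D>0$ from $K$ has error at least of order $\min\{1,\rho e^{\kappa D}\}$ at some $Z\in\mathcal S_2^\rho$. Moreover, all sensors more than $R(\rho)$ beyond a supporting hyperplane of $K$ can be collapsed onto one hyperplane; see Theorem 1. For scale, $R(10^{-2})<2$ and $R(10^{-16})<9$.

Second, for dense unit-disk networks in a convex region with well-spread anchors, we prove an upper bound whose rate tends to $\kappa$ as the density grows, in every dimension; see Theorem 2.

Third, on large, sufficiently dense random networks, the estimator $Z^{\rho,\delta}$ itself passes from accurate to grossly wrong at distance $R(\rho)$ from $K$, up to an arbitrarily small fraction of the diameter; see Theorem 3.

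Fourth, on sufficiently dense networks, $\mathcal S_{d+2}^\rho$ has error at most quartic in the distance, and $d+2$ is the smallest block size that guarantees a polynomial bound; see Theorems 4 and 5.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(a,r)$ is a closed ball, and $D_i:=\mathrm{dist}(p_i,K)$. A *motion* is a map $g(p)=Ap+b$ with $A^T=-A$. We write $Z^{\rm true}$ for the element of $\mathcal S_2^0$ with $x_i=p_i$ and all traces zero.

## 2 Traces as heights: a geometric form of ESDP

For $Z\in\mathcal F_2$, let $t_i:=\mathrm{tr}_i(Z)^{1/2}$. For anchors, put $x_i:=p_i$ and $t_i:=0$. We view $(x_i,t_i)$ as a point in a half-space of $\mathbb R^{d+1}$. The next lemma, which is implicit in the proof of [10, Lemma 2], says that each fitted edge length lies between the distance of two such points and the distance from one to the mirror image of the other.

**Lemma 1.** *Positions $x_i$, heights $t_i\ge0$ and values $\ell_{ij}$, $(i,j)\in\mathcal A$, arise from some $Z\in\mathcal F_2$ if and only if*

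$$\|x_i-x_j\|^2+(t_i-t_j)^2\le\ell_{ij}\le\|x_i-x_j\|^2+(t_i+t_j)^2\qquad\forall(i,j)\in\mathcal A.\tag{3}$$

**Proof.** If $j$ is an anchor, then $\ell_{ij}(Z)=\|x_i-x_j\|^2+t_i^2$. If $(i,j)\in\mathcal A^s$, then

$$\ell_{ij}(Z)=\|x_i-x_j\|^2+t_i^2+t_j^2-2(y_{ij}-x_i^Tx_j),$$

and the only constraint on $y_{ij}$ is $|y_{ij}-x_i^Tx_j|\le t_it_j$. ■

We also need a form centered at the true positions. Define

$$u_i:=x_i-p_i,\qquad w_i:=\|u_i\|^2+t_i^2,\qquad s_i:=\sqrt{w_i},\qquad \sigma_{ij}:=-2(p_i-p_j)^T(u_i-u_j).$$

Here $\sigma_{ij}$ is defined for all pairs. It is unchanged if every $u_i$ is replaced by $u_i-g(p_i)$ for a motion $g$.

Let $w_{ij}:=u_i^Tu_j+y_{ij}-x_i^Tx_j$ for equal or neighboring sensors, and $w_{ij}:=0$ if $i$ or $j$ is an anchor. Then $w_{ii}=w_i$ and $|w_{ij}|\le\|u_i\|\|u_j\|+t_it_j\le s_is_j$. Expanding $\|x_i-x_j\|^2$ gives

$$\ell_{ij}(Z)-\|p_i-p_j\|^2=w_i+w_j-2w_{ij}-\sigma_{ij}.\tag{4}$$

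Hence every $Z\in\mathcal S_2^\rho$ satisfies

$$(s_i-s_j)^2-\rho\ \le\ \sigma_{ij}\ \le\ (s_i+s_j)^2+\rho\qquad\forall(i,j)\in\mathcal A.\tag{5}$$

If $i=j$ or both points are anchors, then the right-hand side of (4) is zero and (5) still holds.

## 3 Noise amplification by ESDP: a lower bound for every network

In this section we bend the network along a plane curve. By Lemma 1, the curve should have speed at most one and should stay far enough from its mirror image. For real $a\le0$, let

$$\xi(a):=a-\frac{1+\tanh 2za}{z},\qquad \tau(a):=\frac{\operatorname{sech}2za}{z}.$$

For $a>0$, let $(\xi(a),\tau(a)):=(\xi(0),\tau(0))$. This is Euler's soliton elastica, stopped at its highest point. The equality case of (6) below is an instance of the bicycle correspondence, whose connection with elasticae is known [1, 4].

**Lemma 2.** *If $|a-b|\le1$, then*

$$(\xi(a)-\xi(b))^2+(\tau(a)-\tau(b))^2\le(a-b)^2\le Q(a,b):=(\xi(a)-\xi(b))^2+(\tau(a)+\tau(b))^2.$$

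**Proof.** For $a<0$ we have $\xi'=1-2\operatorname{sech}^22za$ and $\tau'=-2\operatorname{sech}2za\tanh2za$, so $\xi'^2+\tau'^2=1$. The curve is constant for $a\ge0$. This proves the first inequality.

For the second, suppose first that $a\le b\le0$. Put $y:=z(b-a)\in[0,z]$ and

$$P:=\cosh2za\,\cosh2zb=\cosh^2z(a+b)+\sinh^2y.$$

Then $z(\xi(b)-\xi(a))=y-2\sinh y\cosh y/P$ and $z(\tau(a)+\tau(b))=2\cosh z(a+b)\cosh y/P$. Squaring and adding yields

$$z^2Q(a,b)=y^2+\frac{4\cosh^2y}{P}\,(1-y\tanh y).\tag{6}$$

By (2), $Q(a,b)\ge(b-a)^2$, with equality when $b-a=1$.

Now suppose $a\le b$ and $b>0$. Then $Q(a,b)=Q(\min\{a,0\},0)$, so it suffices to show that $Q(a,0)\ge1$ for $-1\le a\le0$. Put $y:=-za\in[0,z]$ and $S:=\operatorname{sech}2y$. Then

$$f(y):=z^2Q(a,0)=(y-\tanh2y)^2+(1+S)^2.$$

For $0<y\le z$ we have $\tanh2y=(1-S)\coth y\ge(1-S)y$. Hence

$$\tfrac12f'(y)=y(1-2S^2)-(1+2S)\tanh2y\le y\left[1-2S^2-(1+2S)(1-S)\right]=-yS<0.$$

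Thus $f(y)\ge f(z)$, and $f(z)=z^2$ by (6). ■

The following theorem uses Lemmas 1 and 2. It needs no assumption on the graph beyond the bound on edge lengths.

**Theorem 1.** *Let $0<\rho\le1$ and $R:=R(\rho)$. Let $v$ be a unit vector and $h_i:=v^Tp_i-\max_{p\in K}v^Tp$. There exists $Z\in\mathcal S_2^\rho$, with $\ell_{ij}(Z)=\|p_i-p_j\|^2$ on $\mathcal A^s$, such that every sensor $i$ satisfies*

$$\|x_i-p_i\|\ge\frac1z\min\{1,\rho e^{\kappa(h_i-1)}\}+\max\{0,h_i-R\},\qquad \mathrm{tr}_i(Z)\ge\frac1{z^2}\min\{1,\rho e^{\kappa(h_i-1)}\}.$$

*All $x_i$ with $h_i\ge R$ lie on one hyperplane. For any given sensor with $p_i\notin K$, one can choose $v$ so that $h_i=D_i$.*

**Proof.** For each sensor put $a_i:=h_i-R$ and

$$\phi_i:=a_i-\xi(a_i),\qquad x_i:=p_i-\phi_iv,\qquad t_i:=\tau(a_i).$$

Let $(i,j)\in\mathcal A^s$. The vectors $x_i-x_j$ and $p_i-p_j$ have the same component orthogonal to $v$. Their components along $v$ are $\xi(a_i)-\xi(a_j)$ and $a_i-a_j$. By Lemma 2, (3) holds with $\ell_{ij}=\|p_i-p_j\|^2$. Lemma 1 therefore gives a $Z\in\mathcal F_2$ that fits $\mathcal A^s$ exactly.

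If $a_i\ge0$, then $\phi_i=a_i+1/z$ and $t_i=1/z$, and $v^Tx_i$ does not depend on $i$. If $a_i\le0$, put $q:=e^{\kappa a_i}=\rho e^{\kappa(h_i-1)}\le1$. Then

$$\phi_i=\frac{2q}{z(1+q)},\qquad t_i^2=\frac{4q}{z^2(1+q)^2},\qquad \phi_i^2+t_i^2=\frac{2\phi_i}z.$$

The stated lower bounds follow.

It remains to check an edge from a sensor $i$ to an anchor $j$. Put $h:=v^T(p_i-p_j)$. Then $h_i\le h\le1\le R$, so $a_i\le0$ and

$$\left|\ell_{ij}(Z)-\|p_i-p_j\|^2\right|=|\phi_i^2+t_i^2-2h\phi_i|=2\phi_i\left|\frac1z-h\right|\le\rho\cdot\frac4z\left|\frac1z-h\right|e^{\kappa(h-1)}.$$

If $h\ge1/z$, the coefficient of $\rho$ is at most $\frac4z(1-\frac1z)\le1$. If $h<1/z$, it is at most $\frac4z\sup_{y\ge0}ye^{-\kappa y}\le\frac4{z\kappa}<1$. Hence $Z\in\mathcal S_2^\rho$.

For the last assertion, let $v$ point from the nearest point of $K$ to $p_i$. ■

**Remark 3.1.** Take $\delta_{ij}:=\ell_{ij}(Z)-\|p_i-p_j\|^2$. Then $\|\delta\|_\infty\le\rho$, only anchor edges are noisy, and $Z$ solves the original ESDP relaxation with objective value zero. So the phenomenon is also present without the robust modification.

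## 4 Noise amplification by ESDP: a matching upper bound for dense networks

In this section we show that the rate $\kappa$ cannot be increased. We use the following assumption, with parameters $\gamma>0$, $\eta>0$ and $H\ge1$.

**Assumption 1.** *All points lie in a compact convex set $\Omega$, and:*

**(a)** *Any two points at distance at most 1, not both anchors, are neighbors.*

**(b)** *For every $a\in\Omega$, the set $\Omega\cap\mathbb B(a,1)$ contains a ball of radius $\gamma$, and $\mathbb B(a,\eta)$ contains one of the points.*

**(c)** *The convex hull $T$ of some subset of the anchors has diameter at most $H$ and contains a ball of radius $\gamma H$.*

Below, $C$ and $c$ are positive constants that depend only on $d$ and $\gamma$ and may change from line to line. We always take $\eta\le c$. Fix $Z\in\mathcal S_2^\rho$. By (a), inequality (5) holds whenever $\|p_i-p_j\|\le1$.

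Let $a\in\Omega$. Shrinking toward $a$ shows that $\Omega\cap\mathbb B(a,\frac14)$ contains a ball of radius $\gamma/4$, which can be taken inside $T$ if $a\in T$. Choose points within $\eta$ of the vertices of a regular simplex inscribed in the concentric ball of radius $\gamma/8$. This gives a set $F(a)$ of $d+1$ indices. The corresponding points lie in $\mathbb B(a,\frac14)$, lie in $T$ if $a\in T$, and span a simplex of volume at least $c$. Consequently every affine map $f$ satisfies

$$\|\nabla f\|+\frac{\|f(p)\|}{1+\|p-a\|}\le C\max_{j\in F(a)}\|f(p_j)\|\qquad\forall p\in\mathbb R^d.\tag{7}$$

Define

$$V(a):=\{i\mid \|p_i-a\|\le\tfrac12\},\qquad E(a):=\max\{|\sigma_{ij}|\mid i\in V(a),\ j\in F(a)\}.$$

Then $F(a')\subseteq V(a)$ whenever $\|a-a'\|\le\frac14$. By (5), $E(a)\le\rho+4\max_{i\in V(a)}w_i$.

We begin with two lemmas. In the first, parts (a) and (c) are discrete Korn inequalities, and part (b) is a relaxed form of one lateration step.

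**Lemma 3.** *Let $a\in\Omega$.*

**(a)** *There is a motion $g_a$ with $\|u_i-g_a(p_i)\|\le CE(a)$ for all $i\in V(a)$.*

**(b)** *$w_i\le C(\rho+\max_{j\in F(a)}w_j)$ for all $i\in V(a)$.*

**(c)** *For any $i$, let $J:=\lfloor4\|p_i-a\|\rfloor+1$ and $a_l:=a+\frac lJ(p_i-a)$. Then every motion $g$ satisfies*

$$\|u_i-g(p_i)\|\le CJ\max_{j\in F(a)}\|u_j-g(p_j)\|+C\sum_{l=0}^J(J+1-l)E(a_l).$$

**Proof.** (a) Let $E_0:=\max_{j,k\in F(a)}|\sigma_{jk}|\le E(a)$, and choose $A,b$ with $u_j=Ap_j+b$ for $j\in F(a)$. Then $\sigma_{jk}=-(p_j-p_k)^T(A+A^T)(p_j-p_k)$ for $j,k\in F(a)$. Polarization on the edges of the simplex gives $\|A+A^T\|\le CE_0$. Put

$$g_a(p):=Aa+b+\tfrac12(A-A^T)(p-a),\qquad\tilde u_j:=u_j-g_a(p_j).$$

Then $\|\tilde u_j\|\le CE_0$ for $j\in F(a)$. For $i\in V(a)$, the affine function $f(p):=2(p-p_i)^T\tilde u_i$ therefore satisfies

$$|f(p_j)-\sigma_{ij}|\le CE_0\qquad\forall j\in F(a).\tag{8}$$

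By (7), its gradient $2\tilde u_i$ has norm at most $CE(a)$.

(b) Let $W:=\rho+\max_{j\in F(a)}w_j$. By (5), $E_0\le4W$ and $|\sigma_{ij}-w_i|\le2s_i\sqrt W+W$ for $j\in F(a)$. So (8) bounds the affine function $w_i-f$ by $C(s_i\sqrt W+W)$ at the points of $F(a)$. Its value at $p_i$ is $s_i^2$. Thus (7) gives $s_i^2\le C(s_i\sqrt W+W)$, whence $s_i^2\le CW$.

(c) Write $g_l:=g_{a_l}$ and

$$u_i-g(p_i)=[u_i-g_J(p_i)]+\sum_{l=1}^J(g_l-g_{l-1})(p_i)+(g_0-g)(p_i).$$

The first term is bounded by (a). Since $F(a_l)\subseteq V(a_l)\cap V(a_{l-1})$, part (a) bounds $g_l-g_{l-1}$ on $F(a_l)$ by $C(E(a_l)+E(a_{l-1}))$. It also bounds $g_0-g$ on $F(a)$ by $CE(a)+\max_{j\in F(a)}\|u_j-g(p_j)\|$. Now apply (7) to each of these maps. ■

An *$N$-chain* from $i$ to $j$ is a sequence $k_0=i,k_1,\dots,k_N=j$ with $p_{k_l}$ within $\eta$ of $p_i+\frac lN(p_j-p_i)$. Chains exist by Assumption 1(b).

**Lemma 4.** *Consider an $N$-chain from $i$ to $j$ with $N\ge2\|p_i-p_j\|$. Suppose that $w_k\le W$ and $\|u_k-g(p_k)\|\le U$ along the chain, for some motion $g$. Then*

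$$N\sum_{l=0}^{N-1}(s_{k_l}-s_{k_{l+1}})^2-N^2(\rho+8\eta U)\ \le\ \sigma_{ij}\ \le\ N^2(4W+\rho+8\eta U).$$

**Proof.** With $\tilde u_k:=u_k-g(p_k)$, we have

$$\sigma_{ij}-N\sum_l\sigma_{k_lk_{l+1}}=-2\sum_l\left[(p_j-p_i)-N(p_{k_{l+1}}-p_{k_l})\right]^T(\tilde u_{k_{l+1}}-\tilde u_{k_l}).$$

Each bracket has norm at most $2N\eta$, so the right-hand side is at most $8N^2\eta U$ in absolute value. Consecutive points of the chain are within $\frac12+2\eta\le1$ of each other, so (5) applies to them. ■

The next proposition shows that the amplification near $T$ is polynomial, even if the anchors are many hops apart.

**Proposition 1.** *If $\eta\le cH^{-3}$, then $w_i\le CH^2\rho$ whenever $\mathrm{dist}(p_i,T)\le2$, and $\|u_i\|\le CH^3\rho$ whenever $p_i\in T$.*

**Proof.** Let $W:=\rho+\max_{p_i\in T}w_i$ and $U:=\max_{p_i\in T}\|u_i\|$. Applying Lemma 3(b) at most ten times along a segment starting in $T$ gives

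$$w_i\le CW\quad\text{whenever }\mathrm{dist}(p_i,T)\le2.\tag{9}$$

Lemma 3(c) with $g=0$ then gives $\|u_i\|\le C(U+W)$ whenever $\mathrm{dist}(p_i,T)\le1$.

Let $p_i\in T$ and let $j$ be an anchor in $T$. Apply Lemma 4 with $N=\lceil2H\rceil$ and $g=0$. Since $s_j=0$, the Cauchy–Schwarz inequality yields

$$w_i-\Delta\le\sigma_{ij}=2(p_j-p_i)^Tu_i\le CH^2W+\Delta,\qquad\Delta:=CH^2(\rho+\eta(U+W)).$$

By convexity, the same bounds hold for $2(p-p_i)^Tu_i$ at every $p\in T$. Taking $p=p_i$ gives $w_i\le\Delta$, so $W\le C\Delta$. Letting $p$ range over a ball of radius $\gamma H$ gives $4\gamma H\|u_i\|\le CH^2W+2\Delta$, so $U\le CH\Delta$. Thus

$$U+W\le CH^3(\rho+\eta(U+W)).$$

For $\eta\le cH^{-3}$ this implies $U+W\le CH^3\rho$, and hence $W\le C\Delta\le CH^2\rho$. Now use (9). ■

We can now prove the upper bound. The proof is a maximum principle: if the error grew faster than $e^{\kappa D}$, then a chain of short edges would contract more than the long edge spanning it allows.

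**Theorem 2.** *Let $0<\epsilon\le1$, and suppose Assumption 1 holds with $\eta\le c\min\{\epsilon^2,H^{-3}\}$. Then, for all $\rho\ge0$, $Z\in\mathcal S_2^\rho$ and $i\le m$,*

$$\|x_i-p_i\|+\mathrm{tr}_i(Z)\le C(H^3+\epsilon^{-2})\,\rho\,e^{(\kappa+\epsilon)\,\mathrm{dist}(p_i,T)}.$$

**Proof.** Put $\mu:=\kappa+\epsilon$, $r_j:=\mathrm{dist}(p_j,T)$ and $M:=\max_jw_je^{-\mu r_j}$. We claim that

$$M\le C(H^2+\epsilon^{-2})\rho.\tag{10}$$

Let $i$ attain the maximum, so that $w_k\le w_ie^{\mu(r_k-r_i)}$ for all $k$. By Proposition 1, we may assume $r_i>2$ and $w_i>0$.

Let $v$ be the unit vector from $p_i$ toward its nearest point in $T$. Choose $p_j$ within $\eta$ of $p_i+(1-\eta)v$, so that $\|p_i-p_j\|\le1$. Take an $N$-chain from $i$ to $j$, with $N\ge2$ to be chosen. Then $p_{k_l}$ is within $3\eta$ of $p_i+\frac lNv$, so $r_{k_l}\le r_i-\frac lN+3\eta$. With $b_l:=s_{k_l}/s_i$ and $\theta:=e^{-\mu/(2N)}$, we obtain

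$$b_0=1,\qquad b_l^2\le e^{3\mu\eta}\theta^{2l}.\tag{11}$$

All points within distance 2 of $p_i$ have $w_k\le Cw_i$. By Lemma 3(a) and (c) with $a=p_i$, Lemma 4 applies with $g=g_a$ and $U=C(w_i+\rho)$. Comparing its lower bound on $\sigma_{ij}$ with the upper bound in (5) gives

$$w_i\Big[N\sum_{l=0}^{N-1}(b_l-b_{l+1})^2-(1+b_N)^2\Big]\le CN^2(\rho+\eta w_i).\tag{12}$$

We bound the bracket from below. Since $2b_lb_{l+1}\le\theta b_l^2+\theta^{-1}b_{l+1}^2$,

$$\sum_{l=0}^{N-1}(b_l-b_{l+1})^2\ge1-\theta-\sum_{l=1}^N\omega_lb_l^2,$$

where $\omega_l:=\theta+\theta^{-1}-2\ge0$ for $l<N$, and $\omega_N:=\theta^{-1}-1\ge0$. Equality holds for the sequence $b_l=\theta^l$, for which both sides equal $\tanh(\frac\mu{4N})(1-e^{-\mu})$. In particular, $\sum_l\omega_l\theta^{2l}\le1-\theta\le\frac\mu{2N}$. By (11), the bracket in (12) is therefore at least

$$
\begin{aligned}
&N\tanh\Big(\frac\mu{4N}\Big)(1-e^{-\mu})-(1+e^{-\mu/2})^2-C\eta\\
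&\qquad\ge(1+e^{-\mu/2})^2\Big(\frac\mu4\tanh\frac\mu4-1\Big)-\frac C{N^2}-C\eta\ \ge\ \frac\epsilon\kappa-\frac C{N^2}-C\eta.
\end{aligned}
$$

The last step uses $\frac\mu4\tanh\frac\mu4\ge\frac\mu4\tanh z=\mu/\kappa$. Take $N=\lceil C_1\epsilon^{-1/2}\rceil$ with $C_1$ large, and then $\eta\le c\epsilon^2$ with $c$ small. Now (12) gives $w_i\epsilon/(2\kappa)\le C\rho/\epsilon$. Since $M\le w_i$, this proves (10), and with it the bound on the traces.

For the position of an arbitrary sensor $i$, apply Lemma 3(c) with $g=0$ and with $a$ the point of $T$ nearest to $p_i$. Proposition 1 and the definition of $M$ give

$$\|u_i\|\le CJH^3\rho+C(M+\rho)\sum_{l=0}^J(J+1-l)e^{\mu r_il/J}.$$

Either $J=1$ or $r_i/J\ge\frac18$. In both cases $J$ and the sum are at most $Ce^{\mu r_i}$. ■

**Remark 4.1.** Suppose $\Omega$ has diameter $L\ge1$, $K$ contains a ball of radius $\gamma L$, and $\eta\le cL^{-3}$. Take $T=K$, $H=L$ and $\epsilon=1/L$. For $0<\rho\le1$ and $p_i\notin K$, Theorems 1 and 2 give

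$$c\min\{1,\rho e^{\kappa D_i}\}\le\max_{Z\in\mathcal S_2^\rho}\|x_i-p_i\|\le CL^3\rho\,e^{\kappa D_i}.$$

If instead the anchors are dense in $K$, one can take for $T$ a small simplex of anchors near the projection of $p_i$, with $H=1$. For fixed $\epsilon$, neither the required density nor the prefactor in Theorem 2 then depends on $L$.

## 5 The horizon of the analytic center solution

Theorem 1 exhibits a bad element of the robust solution set, but a central element might conceivably be much better. In this section we show that the analytic center fails at the same distance.

Write $\Sigma_{ij}(Z):=(Y-X^TX)_{\{i,j\}}$. The analytic center $Z^{\rho,\delta}$ maximizes

$$\sum_{(i,j)\in\mathcal A^s}\ln\det\Sigma_{ij}(Z)+\sum_{i=1}^m\ln\mathrm{tr}_i(Z)\tag{13}$$

over $\mathcal S_2^{\rho,\delta}$. It exists, is unique, and has finite objective value when $\|\delta\|_\infty<\rho$ and each component of the graph contains an anchor [10, Section 5].

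For $Z^\alpha:=(1-\alpha)Z+\alpha Z'$, we have the identity [10, Lemma 4]

$$Y^\alpha-(X^\alpha)^TX^\alpha=(1-\alpha)(Y-X^TX)+\alpha(Y'-X'^TX')+\alpha(1-\alpha)(X-X')^T(X-X').\tag{14}$$

The next lemma refines the argument of [10, Theorem 4(b)] by keeping the contributions of all sensors at once. On average, this removes the factor $2|\mathcal A^s|+m$ that appears there.

**Lemma 5.** *Let $\nu_i$ be the number of sensors neighboring sensor $i$. For every $Z'\in\mathcal S_2^{\rho,\delta}$,*

$$\sum_{i=1}^m\Big(1+\frac{\nu_i}2\Big)\frac{\mathrm{tr}_i(Z')}{\mathrm{tr}_i(Z^{\rho,\delta})}\le\sum_{i=1}^m(1+\nu_i).$$

**Proof.** Let $Z=Z^{\rho,\delta}$. By (14), the value of (13) at $Z^\alpha$ is at least

$$\psi(\alpha):=\sum_{\mathcal A^s}\ln\det\big((1-\alpha)\Sigma_{ij}(Z)+\alpha\Sigma_{ij}(Z')\big)+\sum_i\ln\big((1-\alpha)\mathrm{tr}_i(Z)+\alpha\,\mathrm{tr}_i(Z')\big).$$

Optimality of $Z$ gives $\psi'(0)\le0$, that is,

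$$\sum_{\mathcal A^s}\lambda_{ij}+\sum_i\frac{\mathrm{tr}_i(Z')}{\mathrm{tr}_i(Z)}\le2|\mathcal A^s|+m,\qquad\lambda_{ij}:=\operatorname{trace}\big(\Sigma_{ij}(Z)^{-1}\Sigma_{ij}(Z')\big).$$

Since $\Sigma_{ij}(Z')\preceq\lambda_{ij}\Sigma_{ij}(Z)$, the number $\lambda_{ij}$ is at least each of the trace ratios at $i$ and $j$, and so at least their mean. ■

We consider the following random networks as $L\to\infty$. The $m=m(L)$ sensors are independent and uniform on $\Omega=[0,L]^d$, with neighbors as in Assumption 1(a). A compact convex set $K_0\subseteq[0,1]^d$ with nonempty interior is fixed, and one of the following holds.

**(I)** $K_0$ is a polytope, the anchors are the vertices of $LK_0$, and $m/(L^{4d}\ln L)\to\infty$.

**(II)** The anchors are independent and uniform on $LK_0$, their number is proportional to $m$, and $m/(L^d\ln L)\to\infty$.

The proof of the next theorem uses Theorems 1 and 2 and Lemma 5.

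**Theorem 3.** *Assume (I) or (II). Fix $\zeta>0$ and let $0<\rho=\rho(L)\to0$. There is $c_0>0$, depending only on $d$, $K_0$ and $\zeta$, such that with probability tending to one the following hold for all $\delta$ with $\|\delta\|_\infty\le\rho/2$ and all sensors $i$.*

**(a)** *If $D_i\le R(\rho)-\zeta L$, then $\|x_i^{\rho,\delta}-p_i\|\le e^{-\zeta L}$.*

**(b)** *If $D_i\ge R(\rho)+\zeta L$, then $\|x_i^{\rho,\delta}-p_i\|\ge c_0L$.*

**Proof.** In this proof constants may also depend on $K_0$ and $\zeta$. Partition $\Omega$ into equal cubes of diameter $\eta$, where $\eta L^3\to0$ in case (I) and $\eta\to0$ in case (II). If this convergence is slow enough, the Chernoff and union bounds show that, with probability tending to one, each cube contains between half and twice its expected number of sensors. In case (II), each cube inside $LK_0$ also contains an anchor. We work on this event, with $L$ large. It has the following consequences.

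- Assumption 1(a) and (b) hold, and the graph is connected.
- All $\nu_j$ lie between $cm/L^d$ and $Cm/L^d$.
- Every ball in $\Omega$ of radius $r\ge1$ contains at least $cm(r/L)^d$ sensors.
- $K$ contains a ball $B_0$ of radius $cL$.
- In case (I), Assumption 1(c) holds with $T=K$ and $H=\sqrt dL$. In case (II), for each $a\in K$ it holds with $H=1$ and a simplex $T\subseteq\mathbb B(a,\frac12)$, because $LK_0\cap\mathbb B(a,\frac12)$ contains a ball of radius $c$.

(a) By (1), $Z^{\rho,\delta}\in\mathcal S_2^{2\rho}$. Apply Theorem 2 with $\epsilon=\min\{1,\zeta/\sqrt d\}$ and with $T$ chosen so that $\mathrm{dist}(p_i,T)\le D_i+1$. Since $\rho=e^{-\kappa(R(\rho)-1)}$ and $D_i\le\sqrt dL$, the error is at most $CL^3e^{-\kappa\zeta L+\zeta L}$. This is below $e^{-\zeta L}$ for large $L$.

(b) We first find a sensor with large trace between $p_i$ and $K$. Since $\zeta L\le D_i\le\sqrt dL$, we have $\alpha:=\zeta/(2\sqrt d)\le\frac12$. The ball

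$$B_1:=(1-\alpha)p_i+\alpha B_0\subseteq\Omega$$

lies within $\zeta L/2$ of $p_i$ and contains at least $cm$ sensors.

Take $Z$ from Theorem 1 with $h_i=D_i$. Every sensor $j$ in $B_1$ has $h_j\ge R(\rho)+\zeta L/2$, so $Z$ misplaces it by at least $\zeta L/2$. The midpoint $Z':=(Z+Z^{\rm true})/2$ lies in $\mathcal S_2^{\rho/2}\subseteq\mathcal S_2^{\rho,\delta}$. By (14), $\mathrm{tr}_j(Z')\ge\zeta^2L^2/16$ for these sensors. As the degrees are comparable, Lemma 5 gives $\sum_j\mathrm{tr}_j(Z')/\mathrm{tr}_j(Z^{\rho,\delta})\le Cm$. Hence some sensor $j$ in $B_1$ satisfies

$$\mathrm{tr}_j(Z^{\rho,\delta})\ge cL^2.\tag{15}$$

We now show that (15) forces sensor $i$ to move. From here on, the notation of Section 2 refers to $Z^{\rho,\delta}$, and $q_k:=(x_k,t_k)$. By (3), $\|q_k-q_l\|\le\|p_k-p_l\|+\sqrt{2\rho}$ whenever $\|p_k-p_l\|\le1$. Summing along a chain with $N=\lceil2\sqrt dL\rceil$ gives, uniformly in $k$,

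$$\|q_j-q_k\|\le\|p_j-p_k\|+N(2\eta+\sqrt{2\rho})=\|p_j-p_k\|+o(L).$$

Squaring yields $\sigma_{jk}\ge\|u_j-u_k\|^2+(t_j-t_k)^2-o(L^2)$. Thus $\sigma_{ji}\ge-o(L^2)$, and $\sigma_{jk}\ge t_j^2-o(L^2)$ for every anchor $k$.

Since $p_j\in B_1$, we can write $p_j=(1-\alpha)p_i+\alpha\sum_{k>m}\beta_kp_k$ with convex weights $\beta_k$. In the corresponding combination of the $\sigma_{jk}$, the terms in $u_j$ cancel, so

$$\alpha t_j^2-o(L^2)\le(1-\alpha)\sigma_{ji}+\alpha\sum_{k>m}\beta_k\sigma_{jk}=2(1-\alpha)(p_j-p_i)^Tu_i\le\zeta L\|u_i\|.$$

With (15), this gives $\|u_i\|\ge c_0L$. ■

If $\rho$ is any fixed negative power of $L$, then $R(\rho)=O(\ln L)$. In that case the analytic center grossly misplaces every sensor whose distance from $K$ is a fixed fraction of the diameter. Yet ESDP recovers all of these sensors from exact distances, by Theorem 2 with $\rho=0$.

## 6 Larger blocks: polynomial stability begins at $d+2$ sensors

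In this section we show that a relaxation with small local blocks can avoid exponential amplification. The reason is that any $d+2$ points have an affine dependency. Using such dependencies on cliques as certificates is an idea from [8] and [5], where it serves the full SDP relaxation. Here there is no global semidefinite matrix, so we pass from block to block.

Let Assumption 1 hold and fix $Z\in\mathcal S_{d+2}^\rho\subseteq\mathcal S_2^\rho$. Call an index set a *block* if it has at most $d+2$ elements and its points, sensors or anchors, are within distance 1 of each other. On a block, $(w_{jk})$ is the sum of a Gram matrix and a positive semidefinite matrix padded with zeros. Hence

$$|\alpha|_Z:=\Big(\sum_{j,k}\alpha_j\alpha_kw_{jk}\Big)^{1/2}$$

is a seminorm on the vectors $\alpha\in\mathbb R^n$ supported on that block. Put $\pi(\alpha):=\sum_j\alpha_j(1,p_j)$. For $a\in\Omega$ and $b\in\mathbb R^{1+d}$, let $\alpha^a(b)$ be the unique vector supported on $F(a)$ with $\pi(\alpha^a(b))=b$.

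**Lemma 6.**

**(a)** *If $\alpha,\alpha'$ are supported on one block and $\pi(\alpha)=\pi(\alpha')$, then $|\alpha'|_Z\le|\alpha|_Z+\sqrt\rho\,\|\alpha-\alpha'\|_1$.*

**(b)** *If $a,a'\in\Omega$ and $\|a-a'\|\le\frac14$, then $|\alpha^{a'}(b)|_Z\le|\alpha^a(b)|_Z+C\sqrt\rho\,\|\alpha^a(b)\|_1$.*

**Proof.** (a) Let $\beta:=\alpha'-\alpha$. Since $\sum_j\beta_j=0$ and $\sum_j\beta_jp_j=0$, we have $\sum_{j,k}\beta_j\beta_k(w_j+w_k-\sigma_{jk})=0$. The right-hand side of (4) is at most $\rho$ in absolute value for every pair in the block. Multiplying it by $\beta_j\beta_k$ and summing gives $2|\beta|_Z^2\le\rho\|\beta\|_1^2$. Now use the triangle inequality.

(b) Both $F(a)$ and $F(a')$ lie in $V(a)$. We transform $F:=F(a)$ into $F(a')$ by exchanging one vertex at a time. Given $k\in F\setminus F(a')$, let $f$ be the barycentric coordinate of $k$ in the simplex $F$. Since $f(p_k)=1$, (7) gives a $k'\in F(a')$ with $|f(p_{k'})|\ge c$. Necessarily $k'\notin F$. Replacing $k$ by $k'$ multiplies the volume of the simplex by $|f(p_{k'})|$.

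After at most $d+1$ exchanges we reach $F(a')$. All intermediate simplices have volume at least $c$ and vertices in $V(a)$. So the representation of $b$ on each of them has 1-norm at most $C\|\alpha^a(b)\|_1$. Two consecutive simplices lie in one block, and (a) applies to each exchange. ■

**Theorem 4.** *Suppose Assumption 1 holds with $\eta\le cH^{-3}$. Then, for all $\rho\ge0$, $Z\in\mathcal S_{d+2}^\rho$ and $i\le m$,*

$$\|x_i-p_i\|+\mathrm{tr}_i(Z)\le C\rho\,(H+\mathrm{dist}(p_i,T))^4.$$

**Proof.** Let $a\in\Omega$ and $J:=\lfloor4\,\mathrm{dist}(a,T)\rfloor+1$. Let $a_0,\dots,a_J=a$ be equally spaced points, with $a_0$ the point of $T$ nearest to $a$. Take $i\in V(a)$ and a vector $\alpha$ supported on $F(a)\cup\{i\}$. Put $b:=\pi(\alpha)$, and let $\Lambda$ be the largest 1-norm among $\alpha$ and the $\alpha^{a_l}(b)$.

By Proposition 1, $|\alpha^{a_0}(b)|_Z\le\Lambda\max_{k\in F(a_0)}s_k\le C\Lambda H\sqrt\rho$. Applying Lemma 6(b) $J$ times and then Lemma 6(a) gives

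$$|\alpha|_Z\le C\Lambda(H+J)\sqrt\rho.$$

We make two choices of $\alpha$. If $\alpha$ is the $i$th unit vector, then $\Lambda\le CJ$ by (7), so $w_i\le C\rho J^2(H+J)^2$. Taking $a=p_i$ bounds the trace.

If $\alpha$ is the difference of the $i$th and $j$th unit vectors, with $j\in F(a)$, then $b=(0,p_i-p_j)$. The gradient bound in (7) gives $\Lambda\le C$. By (4), $|\sigma_{ij}|\le|\alpha|_Z^2+\rho$. Therefore

$$E(a)\le C\rho\,(H+\mathrm{dist}(a,T))^2\qquad\forall a\in\Omega.$$

With $r:=\mathrm{dist}(p_i,T)$, Lemma 3(c) and Proposition 1 now give

$$\|u_i\|\le C\rho\left[(1+r)H^3+(1+r)^2(H+r)^2\right]\le C\rho(H+r)^4.\qquad■$$

For example, take $\rho=L^{-5}$ in the random networks of Section 5. With probability tending to one, every element of $\mathcal S_{d+2}^{\rho,\delta}$ has error $O(1/L)$ at every sensor, while $Z^{\rho,\delta}$ has error at least $c_0L$ at every sensor with $D_i\ge2\zeta L$.

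**Remark 6.1.** Theorem 4 applies to every stronger relaxation, including the full SDP. Even there the exponent 4 is optimal, by a bending construction like that of [8]. Leave the anchor side of a supporting hyperplane of $K$ flat, and roll the other side onto a cylinder of curvature $k=\sqrt{12\rho}$ in $\mathbb R^{d+1}$. Squared edge lengths change by at most $k^2/12=\rho$. A sensor at distance $D$ beyond the hyperplane gets trace $(1-\cos kD)^2/k^2$, which is asymptotic to $3\rho D^4$ as $\rho\to0$.

Our last result shows that blocks of $d+1$ sensors do not suffice, at any fixed density.

**Theorem 5.** *For every $\eta>0$ there are $\lambda,c_1>0$ with the following property. For each positive multiple $L$ of 3, there is a network in $\Omega=[0,L]\times[0,1]^{d-1}$ that satisfies Assumption 1, with $H$ and $\gamma$ depending only on $d$, such that for each $0<\rho\le e^{-\lambda L}$ some $Z\in\mathcal S_{d+1}^\rho$ satisfies*

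$$\|x_i-p_i\|\ge c_1\rho\,e^{\lambda h_i}\qquad\forall i\le m,$$

*where $h_i$ is the first coordinate of $p_i$.*

**Proof.** We may assume $\eta$ is small. Take a finite $\eta$-dense subset of $[0,3]\times[0,1]^{d-1}$ with algebraically independent coordinates, and repeat it with period 3. Let the anchors be the points with $h_i\le1$, and join points as in Assumption 1(a). The anchor hull lies in the unit cube and contains a ball of radius $\frac14$, so Assumption 1 holds with $T=K$ and $H=\sqrt d$.

Let $\mathcal I$ be a set of at most $d+1$ pairwise neighboring sensors, and fix $i\in\mathcal I$. For $\alpha$ supported on $\mathcal I$ with $\|\alpha\|_1=1$, put

$$S:=\sum_j\alpha_j,\qquad P:=\sum_j\alpha_j(p_j-p_i).$$

The points of $\mathcal I$ are translates of distinct points of the base set, so they are affinely independent. Up to translation there are finitely many such sets. Hence $S^2+\|P\|^2\ge\chi$ for some $\chi>0$ independent of $L$, $\mathcal I$ and $\alpha$.

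For $p=(h,p')\in\mathbb R\times\mathbb R^{d-1}$ and small $\lambda,\beta>0$, define

$$\omega(p):=\beta\rho\,e^{\lambda h},\qquad u(p):=-\tfrac12\omega(p)\,(1/\lambda,\ p').$$

For sensors, set $u_j:=u(p_j)$, $w_j:=\omega(p_j)/\lambda$ and $w_{jk}:=(w_j+w_k-\sigma_{jk})/2$. Define $Z$ by $x_j:=p_j+u_j$ and, for equal or neighboring sensors, $y_{jk}:=x_j^Tx_k+w_{jk}-u_j^Tu_k$. By (4), $Z$ fits $\mathcal A^s$ exactly.

We check the semidefinite constraint on $\mathcal I$. Let $\bar\omega:=\omega(p_i)$, and note that $\bar\omega\le\beta$. In $\Omega\cap\mathbb B(p_i,1)$, the Jacobian of $u$ is $-\frac12\bar\omega(I_d+O(\lambda))$. So, for $j,k\in\mathcal I$,

$$\sigma_{jk}=\bar\omega\left(\|p_j-p_k\|^2+O(\lambda)\right),\qquad w_j=\bar\omega\left(1/\lambda+O(1)\right),$$

with constants depending only on $d$. Also $\frac12\sum_{j,k}\alpha_j\alpha_k\|p_j-p_k\|^2=S\sum_j\alpha_j\|p_j-p_i\|^2-\|P\|^2$. Hence

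$$
\begin{aligned}
\sum_{j,k}\alpha_j\alpha_kw_{jk}&=S\sum_j\alpha_jw_j-\frac12\sum_{j,k}\alpha_j\alpha_k\sigma_{jk}\ \ge\ \bar\omega\Big(\frac{S^2}\lambda+\|P\|^2-C|S|-C\lambda\Big)\\
&\ge\bar\omega\Big(\frac{S^2}{2\lambda}+\|P\|^2-C\lambda\Big)\ \ge\ \frac{\chi\bar\omega}2,
\end{aligned}
$$

once $\lambda$ is small in terms of $\chi$ and $d$. Fix such a $\lambda$. We have $\|\sum_j\alpha_ju_j\|^2\le C\beta\bar\omega/\lambda^2\le\chi\bar\omega/2$ for small $\beta$. Thus $(w_{jk}-u_j^Tu_k)_{j,k\in\mathcal I}\succeq0$, and $Z\in\mathcal F_{d+1}$.

A sensor $j$ that neighbors an anchor $k$ has $h_j\le2$. By (4), the residual on that edge is $|w_j+2(p_j-p_k)^Tu_j|\le C\beta\rho/\lambda$, which is at most $\rho$ for small $\beta$. So $Z\in\mathcal S_{d+1}^\rho$. Finally, $\|u_j\|\ge\omega(p_j)/(2\lambda)$, which gives the claim with $c_1=\beta/(2\lambda)$. ■

## 7 Extensions and open questions

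Pong and Tseng allow edge-dependent tolerances $\rho_{ij}>|\delta_{ij}|$. Since the solution in Theorem 1 fits all true sensor–sensor distances exactly, that theorem carries over to their setting for any $\rho\le1$ not exceeding $\rho_{ij}-|\delta_{ij}|$ on the anchor edges.

Our lower bounds concern the solution set and its analytic center. They do not cover solutions selected by a regularizing objective or improved afterwards by local search. Does some convex regularization of ESDP see beyond $R(\rho)$? Do the lower bound constraints of [9] change the rate?

The condition $\eta\le cH^{-3}$ is demanding when the anchors are few and far apart, and we do not know how much it can be weakened. We also do not know what replaces the distance to $K$ in a nonconvex region.

In the plane, Theorems 4 and 5 show that blocks of four sensors give polynomial stability on dense networks, and that triangles need not. The example in Theorem 5 is a long strip. Are triangles enough in a square?

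## References

[1] Ardentov, A., Bor, G., Le Donne, E., Montgomery, R. and Sachkov, Y., Bicycle paths, elasticae and sub-Riemannian geometry, arXiv:2010.04201, 2020.

[2] Arias-Castro, E. and Vishwanath, S., Stability of sequential lateration and of stress minimization in the presence of noise, arXiv:2310.10900, 2023.

[3] Biswas, P. and Ye, Y., Semidefinite programming for ad hoc wireless sensor network localization, in Proc. 3rd IPSN, Berkeley, CA, 2004, pp. 46–54.

[4] Bor, G., Levi, M., Perline, R. and Tabachnikov, S., Tire tracks and integrable curve evolution, arXiv:1705.06314, 2017.

[5] Drusvyatskiy, D., Krislock, N., Voronin, Y.-L. and Wolkowicz, H., Noisy Euclidean distance realization: robust facial reduction and the Pareto frontier, arXiv:1410.6852, 2014.

[6] Ghari, P. M., Shahbazian, R. and Ghorashi, S. A., A less noise-sensitive SDP relaxation in wireless sensor network localization, arXiv:1409.6880, 2014.

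[7] Gouveia, J. and Pong, T. K., Comparing SOS and SDP relaxations of sensor network localization, Comput. Optim. Appl., 52 (2012), pp. 609–627.

[8] Javanmard, A. and Montanari, A., Localization from incomplete noisy distance measurements, Found. Comput. Math., 13 (2013), pp. 297–345.

[9] Pong, T. K., Edge-based semidefinite programming relaxation of sensor network localization with lower bound constraints, Comput. Optim. Appl., 53 (2012), pp. 23–44.

[10] Pong, T. K. and Tseng, P., (Robust) Edge-based semidefinite programming relaxation of sensor network localization, Math. Program., 130 (2011), pp. 321–358. Statement numbers refer to the version of January 14, 2009.

[11] Simonetto, A. and Leus, G., Distributed maximum likelihood sensor network localization, IEEE Trans. Signal Process., 62 (2014), pp. 1424–1437.

[12] So, A. M.-C. and Ye, Y., Theory of semidefinite programming for sensor network localization, Math. Program., 109 (2007), pp. 367–384.

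[13] Tseng, P., Second-order cone programming relaxation of sensor network localization, SIAM J. Optim., 18 (2007), pp. 156–185.

[14] Wang, Z., Zheng, S., Ye, Y. and Boyd, S., Further relaxations of the semidefinite programming approach to sensor network localization, SIAM J. Optim., 19 (2008), pp. 655–673.
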